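# Wrapping Convex Observation Regions on a Torus for Resampling Homogeneous Random Fields

Claude

*Autonomous unpublished manuscript*

### Abstract

Politis and Romano (1992b) obtained an unbiased block bootstrap for a random field observed on a rectangle by wrapping the rectangle on a torus. The seams then tear a fraction of order $x$ of the blocks, where $x$ is the ratio of the block side to the side of the region. We ask how small this fraction can be when the region is a large dilate of a convex body in $n\ge2$ dimensions, and any one-to-one placement of the data on any discrete torus is allowed.

The optimal order is $x$ for a centrally symmetric polytope, and $x\log(1/x)$ for every body that is not centrally symmetric. It is $x\log\log(1/x)$ for a disc, and for every centrally symmetric body whose boundary has a non-flat $C^2$ piece. If the data may be reused at random, a homogeneous unbiased scheme attains the order $x$ for every convex body. Under moment and weak dependence conditions, both constructions give a consistent 'blocks of blocks' bootstrap.

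**AMS subject classifications.** Primary 62G09; secondary 62M40, 52B45.

**Key words and phrases.** Circular bootstrap, convex bodies, dissection, edge effects, random fields, toroidal shifts.

## 1. Introduction

Suppose that a homogeneous random field $\{T_t,\ t\in\mathbf Z^n\}$, $n\ge2$, is observed at the $Q$ sites of a finite set $E$, and that the distribution of the average $\bar T$ is to be estimated. The $T_t$ may be raw data, or functions of small blocks of an underlying field, as in the 'blocks of blocks' method.

The block bootstrap of Künsch (1989) and Liu and Singh (1992) uses sites near the edge of $E$ less often than the others, and so is not centered at $\bar T$. Politis and Romano (1992a, 1992b) removed this defect by wrapping a sequence on a circle and a rectangle on a torus. The price is that a block crossing a seam joins data that were not neighbors. For blocks of $b$ sites the fraction of such blocks is $O((b/Q)^{1/n})$, and the proof of Theorem 5 in Politis and Romano (1992b) rests on this estimate. That report expects regular non-rectangular regions to be handled in the same way. A disc or a triangle, however, has no opposite sides to identify.

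Later work on general regions, such as Sherman (1996) and Nordman and Lahiri (2004), uses the blocks that fit inside the region and does not wrap. The torus also underlies the random shift test of Lotwick and Silverman (1982). Mrkvička et al. (2021) note that this test assumes a rectangular window, and that extending it to unions of rectangles would create more seams. It does not seem to have been asked how much tearing a given shape makes unavoidable.

The purpose of this paper is to answer that question, up to constant factors, for a class of convex regions that includes all piecewise smooth ones. Three different orders occur. In particular, the estimate $O((b/Q)^{1/n})$ fails for *every* wrapping of a disc, but for the best one it fails only by an iterated logarithm.

The closest earlier results are qualitative theorems on dissection. Hadwiger and Glur (1951) showed that a convex polygon can be cut into finitely many polygons whose translates form a square if and only if it is centrally symmetric. Dubins, Hirsch and Karush (1963) showed that a disc cannot be cut into finitely many Jordan domains that form a square. With irregular pieces both obstructions disappear (cf. Laczkovich (1990), Máthé, Noel and Pikhurko (2022)). Our bounds measure the two obstructions, asymmetry and curvature, with no restriction on the number or shape of the pieces.

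Section 2 gives the definitions, Section 3 the results, and Section 4 some examples. All proofs are in Section 5.

## 2. Definitions and assumptions

Fix a convex body $K\subset\mathbf R^n$, that is, a compact convex set with interior points. Let $E=rK\cap\mathbf Z^n$ and $Q=|E|\asymp r^n$. Call $K$ *symmetric* if it has a center of symmetry. Call it *curved* if $\partial K$ has a relatively open $C^2$ piece whose second fundamental form is not identically zero. Constants depend only on $K$, and in Theorem 4 also on the bounds in $(A_1)$ below.

For $\ell\ge2$ put
$$\mathcal B=\{0,\dots,\ell-1\}^n,\qquad b=\ell^n,\qquad x=\ell/r\asymp(b/Q)^{1/n}.$$

A *wrapping* consists of a subgroup $\Lambda\subset\mathbf Z^n$ of index $Q$ and a $\Lambda$-periodic map $\pi:\mathbf Z^n\to E$ that induces a bijection from the torus $G=\mathbf Z^n/\Lambda$ onto $E$. For a rectangle, the usual wrapping reduces each coordinate modulo the corresponding side.

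More generally, a *scheme* is a random map $\Pi:\mathbf Z^n\to E$, independent of the data, such that the field $\{\Pi(j)\}$ is homogeneous and $\Pi(0)$ is uniform on $E$. A wrapping gives the scheme $\Pi(j)=\pi(J+j)$, with $J$ uniform on $G$. The resampled block is $Y=(T_{\Pi(u)})_{u\in\mathcal B}$. It is *intact* if $\Pi(u)=\Pi(0)+u$ for all $u\in\mathcal B$, and *torn* otherwise. Define
$$\tau_\ell=P\{Y\text{ is torn}\}.$$
This number is exactly the worst-case bias of a resampled block.

**Lemma 1.** *For any scheme and any homogeneous field, the total variation distance between the unconditional law of $Y$ and the law of $(T_u)_{u\in\mathcal B}$ is at most $\tau_\ell$. There is a bounded, finitely dependent field for which equality holds for all schemes and all $\ell$.*

The next assumptions are used only in Section 3.4. The field is real and may depend on $r$. Write $R(v)=\mathrm{Cov}(T_0,T_v)$ and $\sigma_r^2=\sum_vR(v)$.

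$(A_1)$ The field has finite fourth moments, and the sums $\sum_v(1+\|v\|_1)|R(v)|$ and $\sum_{u,v,w}|\mathrm{cum}(T_0,T_u,T_v,T_w)|$ are bounded uniformly in $r$.

$(A_2)$ As $r\to\infty$, $\sigma_r^2\to\sigma_\infty^2>0$ and $\sqrt Q(\bar T-\mathbb E\bar T)$ converges in law to $N(0,\sigma_\infty^2)$.

By the usual covariance inequalities, $(A_1)$ holds under the conditions of Theorem 2 of Politis and Romano (1992b).

## 3. Wrapping a convex region

**3.1 The constructions.** A single wrapping serves all block sizes.

**Theorem 1.** *For all sufficiently large $r$ there is a wrapping, one-to-one on every cube of side at most $r/C$, such that for all $2\le\ell\le r/16$:*

*(a) $\tau_\ell\le Cx\log(1/x)$;*

*(b) $\tau_\ell\le Cx\log\log(1/x)$, if $K$ is symmetric;*

*(c) $\tau_\ell\le Cx$, if $K$ is a symmetric polytope.*

**3.2 The lower bounds.** In the next theorem the torus and the wrapping may depend on $\ell$.

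**Theorem 2.** *There are $c,x_0>0$ such that, for every wrapping and all $2\le\ell\le x_0r$:*

*(a) $\tau_\ell\ge cx\log(1/x)$, if $K$ is not symmetric;*

*(b) $\tau_\ell\ge cx\log\log(1/x)$, if $K$ is curved;*

*(c) $\tau_\ell\ge cx$, for every $K$.*

**Corollary 1.** *Uniformly over $\ell\ge2$ and $r$ with $x$ sufficiently small,*
$$\min_{\text{wrappings}}\tau_\ell\ \asymp\ \begin{cases}x,&K\text{ a symmetric polytope},\\ x\log\log(1/x),&K\text{ symmetric and curved},\\ x\log(1/x),&K\text{ not symmetric}.\end{cases}$$

The iterated logarithm has a simple origin. A curved arc of length $s$ departs from its chord by about $s^2/r$. One round of cuts passes from the first of these scales to the second, and the proof of Theorem 2(b) shows that no wrapping can skip such a range of scales.

**3.3 Randomized wrapping.** The logarithms come from using each observation exactly once per period. Homogeneity and unbiasedness, the two properties of the stationary bootstrap of Politis and Romano (1994), do not force them.

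**Theorem 3.** *For every convex body and all sufficiently large $r$ there is a scheme, one-to-one on every cube of side at most $r/C$, with $\tau_\ell\le Cx$ for all $\ell\ge2$.*

**3.4 The bootstrap.** Given the data, draw $\kappa$ independent copies of $Y$, and let $\bar T^\star$ be the average of their $\kappa b$ entries. A star denotes conditioning on the data. Put $\hat V=\mathrm{Var}^\star(\sqrt{\kappa b}\,\bar T^\star)$.

**Theorem 4.** *Use the scheme of Theorem 1 or Theorem 3, with $\ell\to\infty$ and $\ell=o(r)$. Then $\mathbb E^\star\bar T^\star=\bar T$. Under $(A_1)$,*
$$\mathbb E\hat V=\sigma_r^2+O(1/\ell+\tau_2+b/Q),\qquad \mathrm{Var}\,\hat V=O(b/Q).\tag1$$
*If also $(A_2)$ holds and $\kappa\to\infty$, then*
$$\sup_z\left|P^\star\{\sqrt{\kappa b}(\bar T^\star-\bar T)\le z\}-P\{\sqrt Q(\bar T-\mathbb E\bar T)\le z\}\right|\xrightarrow{P}0.\tag2$$

Since $\tau_2=O(r^{-1}\log r)$, the choice $b\asymp Q^{n/(n+2)}$ gives $\mathbb E(\hat V-\sigma_r^2)^2=O(Q^{-2/(n+2)})$, the same rate as on a rectangle.

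## 4. Examples and remarks

**4.1 Familiar shapes.** A regular polygon with a fixed even number of sides has order $x$, although in general it does not tile the plane. One with an odd number of sides has order $x\log(1/x)$, as does a half-disc. The disc lies strictly between these. So do ellipsoids, and the cylinders that arise when a disc is observed over time.

**4.2 Squaring a digital disc.** For $\ell=2$, the number $Q\tau_2$ is comparable to the total boundary of the pieces into which $E$ is cut. The torus of Theorem 1 has, in the plane, a fundamental domain consisting of a rectangle and one incomplete row. The proofs therefore show that the least total length of cuts needed to rearrange a digital disc of radius $r$ into this shape by translations is of order $r\log\log r$. For a triangle it is of order $r\log r$.

**4.3 Scope.** Corollary 1 omits only symmetric bodies that are neither polytopes nor curved, such as polygons with infinitely many sides. For these we obtain only the bounds $cx$ and $Cx\log\log(1/x)$. A rotated or reflected block counts as torn, since homogeneity gives invariance only under translations. Theorem 2 bounds the bias in Lemma 1. It is not a lower bound for the error of $\hat V$, or for the error in level of a particular shift test.

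## 5. Technical proofs

**Proof of Lemma 1.** Conditionally on any $\Pi$ for which the block is intact, $Y$ has the correct law. This proves the inequality.

For equality, take $T_t=(\xi_t,\xi_{t+e_1},\dots,\xi_{t+e_n})$, where the $\xi_t$ are i.i.d. uniform and the $e_i$ are the unit vectors. A Borel injection into $[0,1]$ makes this field real. In a true block, the entries at $u$ and $u+e_i$ always agree in a specified pair of coordinates. In a torn block, $\Pi(u+e_i)\ne\Pi(u)+e_i$ for some $u,u+e_i\in\mathcal B$, and that agreement almost surely fails. □

Some terminology is needed for Theorem 1. A *figure* is a finite disjoint union of finite sets of sites, its *components*, each in its own copy of the lattice. A bijection $\psi:A\to A'$ between figures *keeps* the site $t$ if $t+\mathcal B\subset A$ and $\psi(t+u)=\psi(t)+u$ for all $u\in\mathcal B$. Its *cost* is the number of sites not kept. The maps below will not depend on $\ell$, although their costs do.

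A bijection and its inverse have the same cost. If a second bijection is applied to some components of the image, the costs at most add. A *cubing* is a bijection onto a figure whose components are cubes with sides in $\{1,2,4,\dots\}$.

**Lemma 2.** *(a) If $s$ is a power of two, a box $s\times\dots\times s\times H$ with $H=O(s)$ has a cubing of cost $O(\ell s^{n-1})$.*

*(b) Let $|A|=|A'|$, and let $\mathcal S$ be any figure. If $A\sqcup\mathcal S$ and $A'\sqcup\mathcal S$ have cubings of costs $D$ and $D'$, there is a bijection $A'\to A$ of cost at most $D+D'$.*

**Proof.** (a) Cut off $\lfloor H/s\rfloor$ cubes. If $s>1$, cut the remainder into $2^{n-1}$ boxes with base side $s/2$ and pile them up. The pile has height less than $2^n(s/2)$, and the step can be repeated. The costs form a geometric series because $n\ge2$.

(b) Number the sites of $\{0,1,\dots\}^n$ by interleaving the binary digits of their coordinates. Each interval of numbers $[i2^{nj},(i+1)2^{nj})$ is then a cube of side $2^j$. The cubes of either cubing, taken in decreasing order of size, can thus be translated to fill the same initial segment. This gives a bijection $\psi:A'\sqcup\mathcal S\to A\sqcup\mathcal S$ of cost at most $D+D'$.

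Now cancel $\mathcal S$, as in Garsia and Milne (1981). From each $j\in A'$, apply $\psi$ until $A$ is reached. By injectivity these orbits are finite and disjoint, so they define a bijection $A'\to A$. If $\psi$ keeps every site at which it is applied along the orbit of $j$, the block at $j$ travels rigidly, and $j$ is kept. Hence the cost does not increase. □

For a function $F$ and a cube $W\subset\mathbf R^{n-1}$, let $\omega_F(W)=\min_L\sup_W|F-L|$, the minimum being over affine $L$.

**Lemma 3.** *Let $F$ be concave and $\lambda$-Lipschitz on $\mathbf R^{n-1}$. If a cube of side $S$ is divided into cells $W$ of side $s$, then $\sum_W\omega_F(W)\le C_n\lambda s(S/s)^{n-2}$.*

**Proof.** Let $w$ be the center of $W$, and $L$ a supporting affine function at $w$. The function $L-F$ is convex and nonnegative, so it is largest at a vertex. Therefore
$$\omega_F(W)\le\sum_{v\in\{\pm s/2\}^{n-1}}\{2F(w)-F(w+v)-F(w-v)\}.$$
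For fixed $v$, the cells form $O((S/s)^{n-2})$ strings with centers $w,w+2v,\dots$. Along a string the increments of $F$ are monotone, so the terms add up to at most $2\lambda|v|$. □

**Proof of Theorem 1.** *Step 1: the torus.* Let $m$ be the power of two in $[Q^{1/n},2Q^{1/n})$, and let $\Lambda$ be the kernel of $j\mapsto\sum_im^{i-1}j_i \pmod Q$. A fundamental domain is
$$\Phi=\Big\{j\in\{0,\dots,m-1\}^{n-1}\times\{0,1,\dots\}:\ \textstyle\sum_im^{i-1}j_i<Q\Big\}.$$
It consists of a box of height $\lfloor Q/m^{n-1}\rfloor\asymp r$ and fewer than $m^{n-1}$ other sites. Thus cubes of side $r/C$ inject into $G$. By Lemma 2(a), $\Phi$ has a cubing of cost $O(\ell r^{n-1})$.

A bijection $\Phi\to E$ extends periodically to a wrapping, and $Q\tau_\ell$ is at most its cost. By Lemma 2(b) it suffices to cube $E\sqcup\mathcal S$ at the required cost. Here $\mathcal S$ may be any family of spare cubes, with sides powers of two and total surface $O(r^{n-1})$.

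*Step 2: part (a).* Partition $E$ into maximal dyadic cubes. There are $O((r/s)^{n-1})$ of side $s$, since each is within $O(s)$ of the boundary. Summing over powers of two, the cost is at most
$$C\sum_{s\le Cr}(r/s)^{n-1}\min(s^n,\ell s^{n-1})=O(\ell r^{n-1}\log(r/\ell)).$$

*Step 3: reduction of the symmetric case to graphs.* Shrink $rK$ to a translate $K'\subset rK$ of $(r-C)K$ whose center is in $(\mathbf Z+\frac12)^n$. The $O(r^{n-1})$ sites lost become unit cubes. Move the origin to this center, so that $K'=-K'$ and the sites have half-integer coordinates.

A closed dyadic cube $U$ is a *boundary cube* if it meets the interior of $K'$ and is not contained in $K'$. It is *regular* if, for some $e\in\{\pm e_i\}$, all outer unit normals $\nu$ at points of $U\cap\partial K'$ satisfy $\nu\cdot e\ge1/(2\sqrt n)$.

We claim that there are $O((r/s)^{n-2})$ irregular boundary cubes of side $s$. It is enough to consider $s\le cr$. An irregular cube contains two points with normals at least $1/(2\sqrt n)$ apart. Near these points, in suitable orthonormal coordinates, $K'$ is the region under one of a bounded number of concave, uniformly Lipschitz functions $F$. The corresponding supergradients differ by at least a constant. If $|F-L|\le\omega$ on the ball of radius $s$ about a point, every supergradient at that point is within $2\omega/s$ of $\nabla L$.

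Hence $\omega_F(W^*)\ge cs$, where $W$ is the grid cell of side $s$ below one of the two points and $W^*$ is its concentric enlargement by the factor $4n+1$. Each $W$ arises from $O(1)$ cubes, and the $W^*$ fall into $O(1)$ grids. Lemma 3 proves the claim.

Start with $2^n$ dyadic cubes of side $\asymp r$ that have the origin as a vertex and cover $K'$. Subdivide irregular cubes repeatedly, stopping at side 1. By the claim, the sides $S$ of the final cubes satisfy
$$\sum S^{n-1}=O(r^{n-1}).\tag3$$
Only the regular boundary cubes need further work, and they come in pairs $\pm U$.

Take $e$ as the vertical direction and write $U=W_0\times[0,S]$, with coordinates $(y,z)$. Within $U$, the body is the intersection of its supporting half-spaces at points of $U\cap\partial K'$. It is thus given by $z\le F(y)$, with $F$ concave and $2\sqrt n$-Lipschitz. Its sites in $U$ are those with $0<z\le f(y)$, where
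$$f=\min(F,S)-\min(F,0).$$
Write $\omega=\omega_f$. The bound of Lemma 3 holds for $\omega$ by subadditivity, and $\omega(W)\le ns$ for a cell of side $s$.

Put $a=4n$. Attach $a$ spare cubes of side $S$ below this piece, giving the region $-aS<z\le f(y)$, and treat $-U$ symmetrically. By (3), the spare cubes are admissible, and the cost so far is $O(\ell r^{n-1})$.

*Step 4: peeling.* A *node* is a dyadic cell $W\subset W_0$ of side $s$, together with an affine function $L$ such that
$$as\le f-L\le3as\quad\text{on }W.\tag4$$
The root is $(W_0,-aS)$. If $s\le2$, the sites over $W$ with $L<z\le f$ become unit cubes, as do their reflections.

If $s\ge4$, let $s'$ be the least power of two that is at least $\max(1,\omega(W)/a)$, so that $s'\le s/4$. Let $L'$ be a best affine approximation to $f$ on $W$, lowered by $2as'$. Then $as'\le f-L'\le3as'$. The children of the node are the cells of side $s'$ in $W$, each with $L'$. What is peeled off is the prism
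$$\Gamma=\{(y,z):y\in W,\ L(y)<z\le L'(y)\},\qquad\text{where } ns\le L'-L\le3as.$$

We show that $\Gamma\sqcup(-\Gamma)$ has a cubing of cost $O(\ell s^{n-1})$. Let $w$ be the center of $W$, and put $H^*=2(L'-L)(w)$ and $H=\lfloor H^*\rfloor-2$. Since $H^*=(L'-L)(y)+(L'-L)(2w-y)$, we have $L'\le L+H$ on $W$. The integer translation $(2w,\lfloor2L'(w)\rfloor)$ carries $-\Gamma$ to
$$\{y\in W,\ L'(y)-\delta\le z<L(y)+H^*-\delta\}$$
for some $0\le\delta<1$. This set contains all sites over $W$ with $L'<z\le L+H$. It has $O(1)$ other sites per column, and these become unit cubes.

The two prisms now form the sheared box $L<z\le L+H$, which has exactly $H\asymp s$ sites in each column. By (4) the slope of $L$ is bounded. Reducing $z$ modulo $H$ therefore straightens the box with $O(1)$ horizontal cuts. Every site not kept so far is within $O(\ell)$ of one of $O(1)$ hyperplanes, in one of two sets of diameter $O(s)$. Lemma 2(a) completes the cubing.

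*Step 5: the total cost.* The first nodes of side less than $\max(\ell,4)$ along each branch have disjoint bases, and by (4) they account for $O(\ell)$ sites per column. Hence the pair $\pm U$ costs at most
$$C\ell\Big(S^{n-1}+\sum s^{n-1}\Big),\tag5$$
where the sum is over nodes of side $s\ge\max(\ell,4)$.

Call a cell *rough* if $\omega(W)>as\sqrt{s/S}$. By Lemma 3, the rough cells of side $s$ have total measure $O(S^{n-1}\sqrt{s/S})$. Rough nodes thus contribute $O(S^{n-1})$ to the sum.

Along a branch, $d=\log_2(S/s)$ increases by at least 2 at each step. At a node that is not rough, either $s'=1$ or $s'\le2s\sqrt{s/S}$, and the latter means $d'-2\ge\frac32(d-2)$. So each branch has $O(\log\log(r/\ell))$ such nodes with $s\ge\ell$. Integrating over $W_0$ bounds the sum in (5) by $CS^{n-1}\log\log(r/\ell)$. With (3), this proves (b).

For a polytope, $f$ is locally affine off a bounded number of hyperplanes. The cells of side $s$ with $\omega>0$ have total measure $O(sS^{n-2})$. A node with $\omega=0$ has $s'=1$, so each branch contributes at most one such node to the sum. The sum in (5) is therefore $O(S^{n-1})$, which proves (c). □

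The next lemma is needed for Theorem 2. Given any coloring of $\mathbf Z^n$, say that there is a *spike* at $t$ with step $v$ if the color of $t$ differs from that of at least one of $t+v,\ t+2v$, and also from that of at least one of $t-v,\ t-2v$.

**Lemma 4.** *If $0,p,q$ have three different colors, there is a spike whose position and step both belong to $\{ip+jq:\ i,j\in\mathbf Z,\ |i|,|j|\le2\}$.*

**Proof.** Call the three colors 1, 2, 3, and suppose there is no such spike. Since there is none at $0$, the points $-p$ and $-q$ have color 1. Since there is none at $p$, the points $2p$ and $2p-q$ have color 2. So the midpoint $p-q$ of $-q$ and $2p-q$ has color 1 or 2.

If $p-q$ has color 1, the absence of a spike at $p$ gives $p+2q$ color 2. Then $q$, the midpoint of $-p$ and $p+2q$, is a spike. If $p-q$ has color 2, the absence of a spike at $0$ gives $2q-2p$ color 1. Then $q$, the midpoint of $2q-2p$ and $2p$, is a spike. □

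**Proof of Theorem 2.** Put $k=\ell-1$ and $\tau=\tau_\ell$, and let
$$\beta(v)=|\{j\in G:\pi(j+v)\ne\pi(j)+v\}|.$$
This function is even and subadditive, and $\beta(ke_i)\le\tau Q$. Hence
$$\beta(kv)\le\|v\|_1\tau Q\qquad(v\in\mathbf Z^n).\tag6$$
At least $ckr^{n-1}$ sites $t\in E$ have $t+ke_1\notin E$. This proves (c).

Define two colorings of $\mathbf Z^n$. The *torus coloring* is $\gamma(j)=\pi(j)-j$. Equality of its colors is invariant under shifts by $\Lambda$, and all counts for $\gamma$ are taken modulo $\Lambda$. The *window coloring* is $\chi(t)=\pi^{-1}(t)-t\in G$ for $t\in E$, with one additional color for all $t\notin E$. For $t=\pi(j)$,
$$\gamma(j+v)=\gamma(j)\iff\pi(j+v)=t+v\iff\chi(t+v)=\chi(t).\tag7$$

For $u\ne0$, a *$u$-run* is a maximal progression of one color with step $u$. By (7), $\pi$ translates the runs of $\gamma$ onto the runs of $\chi$ in $E$. This is a one-to-one correspondence modulo $\Lambda$, and there are $\beta(u)$ such runs. The runs of $\chi$ outside $E$ are infinite, by convexity.

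*Part (a), Step 1: a triangle that detects asymmetry.* Let $S_K$ be the surface area measure of $K$ on the unit sphere, and put $\mu=S_K-S_{-K}$. The measure $S_K$ has barycenter zero and determines $K$ up to translation (cf. Schneider (2014)). Thus $\mu\ne0$. We claim that for some $p,q\in\mathbf Z^n$,
$$\int\max(0,p\cdot\nu,q\cdot\nu)\,d\mu(\nu)\ne0.\tag8$$
This is a form of Schneider's density theorem for generalized triangle bodies, and a short proof follows.

If the integral vanishes for all integer $p,q$, it vanishes for all real ones. Every convex polygon is a Minkowski sum of triangles and segments. Differences of support functions of polygons are uniformly dense in the continuous functions on the circle. It follows that $\int\varphi(p\cdot\nu,q\cdot\nu)\,d\mu=0$ for every continuous $\varphi$ that is positively homogeneous of degree one. Take $\varphi(s,t)=s_+e^{it/s}$ and vary $q$. The image of $(p\cdot\nu)_+\mu$ under $\nu\mapsto\nu/(p\cdot\nu)$ then has zero Fourier transform. So $\mu$ vanishes on every open hemisphere, a contradiction.

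Let $\Delta=\{0,p,q\}$. As $\epsilon\downarrow0$,
$$\mathrm{vol}(K+\epsilon\Delta)=\mathrm{vol}(K)+\epsilon\int\max_{v\in\Delta}v\cdot\nu\,dS_K(\nu)+o(\epsilon)$$
(cf. Kiderlen and Rataj (2006)). To see this, use polar coordinates about an interior point. The radial function of $K+\epsilon v$ changes by $O(\epsilon)$ uniformly, and has derivative $(v\cdot\nu)/(\theta\cdot\nu)$ in almost every direction $\theta$. The radial function of a union is the maximum, and dominated convergence applies.

The number of sites in a union of three translates of $rK$ differs from its volume by $O(r^{n-1})$. So (8) yields constants $h_0,\epsilon_0>0$ such that
$$\big|\,|E+h\Delta|-|E-h\Delta|\,\big|\ge chr^{n-1}\qquad\text{for integers } h_0\le h\le\epsilon_0r.\tag9$$

*Step 2: asymmetry forces three colors to meet.* For either coloring and a triangle $D=\{0,v,w\}$, let $N(D)$ count the translates of $D$ that are not of one color, and $N_3(D)$ those with three colors. Let $N_2(v)=N_2(-v)$ count the pairs $(t,t+v)$ with two colors. Counting the unequal pairs in each translate gives
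$$2N(D)=N_2(v)+N_2(w)+N_2(v-w)-N_3(D).$$
Therefore $2\{N(D)-N(-D)\}=N_3(-D)-N_3(D)$.

Separating the translates $t+D$ with $t\in E$ from the others, (7) gives $N^\chi(D)=N^\gamma(D)+|E-D|-Q$. Let $Z(h)$ be the sum of $N_3(h\Delta)$ and $N_3(-h\Delta)$ over both colorings. We conclude that
$$2\,\big|\,|E+h\Delta|-|E-h\Delta|\,\big|\le Z(h).\tag{10}$$

*Step 3: summing over scales.* We charge the defects at all scales to intervals on lines, an idea used by Cheeger, Kleiner and Naor (2011). A spike with step $mu$ lies in a $u$-run of fewer than $4m$ sites. Let $z_m(u)$ be the number of sites in such runs, which is the same for both colorings. Then
$$\sum_{m\ge1}\frac{z_m(u)}{m^2}=\sum_{\text{finite runs }I}|I|\sum_{m>|I|/4}m^{-2}\le8\beta(u).$$
By Lemma 4, $Z(mk)\le C\sum_vz_m(kv)$, where $v$ ranges over a fixed finite set of nonzero vectors. Using (6), and then (9) and (10),
$$C\tau Q\ge\sum_{m\ge1}\frac{Z(mk)}{m^2}\ge ckr^{n-1}\sum_{h_0\le m\le\epsilon_0r/k}\frac1m.$$
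This proves (a).

*Part (b).* Permuting or reflecting coordinates does not change $\tau$. So we may write $rK=\{(z,y):g(y)\le z\le f(y)\}$, where $z$ is the first coordinate, $f$ is concave and $g$ is convex, and assume the following. There is a ball $\Omega$ of radius $\asymp r$ such that, on the concentric ball of twice the radius,
$$\partial^2f/\partial y_2^2\le-c_1/r,\qquad|\nabla f|\le C_1,\qquad f-g\ge c_1r.\tag{11}$$
Here $y=(y_2,\dots,y_n)$.

From now on a run is a $ke_1$-run in $E$, identified with its counterpart on the torus. Its *length* is $k$ times its number of sites. Let $I^-$ be the first site of the run $I$, and let $I^+$ be its last site plus $ke_1$. Put $A=kr^{n-1}$ and $M=\max(1,\tau Q/A)$. By (6) there are at most $MA$ runs.

*Claim.* There are constants $\epsilon>0$ and $C_0\ge3$ such that, whenever $\rho\le r$ and $\eta:=\rho^2/(C_0M^3r)\ge k$, more than $\epsilon A$ runs have length in $[\eta,\rho)$.

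We choose $\epsilon$ small and then $C_0$ large, and suppose that the conclusion fails. Put $\Sigma=M\eta/\epsilon$, so that $k\le\Sigma\le\rho/(\epsilon C_0)$. Choose a multiple $h$ of $k$ in $[\epsilon\rho/(2M),\epsilon\rho/M]$. This is possible because $k\le\rho/(C_0M)$.

*Step 1: chains.* Call a run *short* if its length is less than $\eta$, and *major* otherwise. A *line* is a nonempty set $E\cap(t+\mathbf Zke_1)$. To each line containing a major run, attach a chain $I_0,J_0,I_1,J_1,\dots$ as follows.

- $I_0$ is the last major run of the line.
- $J_i$ is the next major run after $I_i$ *on the torus*, moving by steps $ke_1$. It may be $I_i$ itself.
- $I_{i+1}$ is the major run preceding $J_i$ *on its line in $E$*. If there is none, the chain stops.

Both moves are injective, and no starting run is in the range of the second. Hence all chains stop. Over all chains, each run appears at most once as an $I$ and at most once as a $J$.

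The *slack* of a line is the total length of the short runs passed over by its chain. This includes the runs after $I_0$ and those before the final $J_i$ on their lines. A line with no major run has its whole length as slack. Each short run is counted at most once on the torus and once in $E$, so the slacks add up to at most $2\eta MA$.

Call a run *loose* if, for one of the two signs, at least $\rho/(2k)$ of its sites satisfy $\chi(t\pm he_2)\ne\chi(t)$. By (6), the number of loose runs is at most $2\beta(he_2)\cdot2k/\rho\le4\epsilon A$.

Call a line *good* if its slack is at most $\Sigma$, and every run of its chain has length at least $\rho$ and is not loose. At most $(2+2+8)\epsilon A$ lines are not good, while at least $cA$ lines lie over $\Omega$. For small $\epsilon$ there are therefore three good lines, over $y$ and $y\pm he_2$ with $y\in\Omega$, whose first coordinates agree modulo $k$. By (11) they are longer than $\Sigma$, so they have chains.

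*Step 2: neighboring chains move together.* Compare the chain over $y$ with the chain over $y+he_2$, marking the latter by primes. Initially $I_0'^+-I_0^+=he_2+d_0e_1$, where
$$|d_0-\{f(y+he_2)-f(y)\}|\le2\Sigma.$$
We show inductively that the chains stop together, and that each of $I_i'^+-I_i^+$ and $J_i'^--J_i^-$ has the form $he_2+de_1$, where $d$ changes only by the lengths of the short runs passed over. In particular $|d-d_0|\le2\Sigma$ throughout, and
$$|d|\le C_1h+4\Sigma\le\rho/2.$$

Suppose this holds for $I_i$ and $I_i'$. At least $\rho/(2k)$ sites $t\in I_i$ have $t+he_2\in I_i'$. As $I_i$ is not loose, the two runs have the same window color. A single translation therefore lifts both to runs of $\gamma$ in $\mathbf Z^n$.

Pass forward over the short runs to lifts of $J_i$ and $J_i'$. Their first sites differ by $he_2+de_1$, with $d$ updated. Again at least $\rho/(2k)$ sites of the first lift are carried into the second by $he_2$. As $J_i$ is not loose, (7) shows that the lifts have the same torus color. So $\pi$ moves both by one translation, and $J_i'^--J_i^-=he_2+de_1$ in $E$.

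Now pass backward over the short runs in $E$. If $I_{i+1}$ existed and $I_{i+1}'$ did not, at least $\rho/(2k)$ sites $t\in I_{i+1}$ would have $t+he_2\notin E$, and $I_{i+1}$ would be loose. The opposite case is excluded in the same way, using $-he_2$. If both runs exist, their ends differ as asserted. This completes the induction, and the same argument applies to the chain over $y-he_2$.

*Step 3: a concave arc cannot match a convex one.* The three chains thus end over points $y'$ and $y'\pm he_2$. Each final run starts within $k+\Sigma$ of the graph of $g$, measured along $e_1$. Consequently
$$g(y'\pm he_2)-g(y')=f(y\pm he_2)-f(y)+O(\Sigma).$$
Add the two equations. The left side is nonnegative by convexity, so (11) gives $c_1h^2/r\le C\Sigma$. This says that $\rho^2\le C\epsilon^{-3}M^3r\eta$, which is false when $C_0>C\epsilon^{-3}$. The claim is proved.

*Step 4: iteration.* Put $\theta=1/(C_0M^3)$ and $\rho_j=r\theta^{2^j-1}$, so that $\rho_{j+1}=\theta\rho_j^2/r$. Let $j_*=\lceil M/\epsilon\rceil$. If $\rho_{j_*}\ge k$, the claim applies to the disjoint ranges $[\rho_{j+1},\rho_j)$, $0\le j<j_*$, and produces more than $MA$ runs. This is impossible, so $\rho_{j_*}<k$. Hence
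$$\log\log(r/k)\le j_*\log2+\log\log(C_0M^3)\le CM.$$
For small $x_0$ this forces $M>1$, so that $M=\tau Q/(kr^{n-1})$. Part (b) follows. □

**Proof of Theorem 3.** Tile $\mathbf Z^n$ by cubes of side $s=\lfloor\epsilon r\rfloor$. Let $E_0$ be the union of the tiles contained in $E$, and let $U_1,\dots,U_m$ be the other tiles meeting $E$. For small fixed $\epsilon$ we have $ms^n<Q$, and so $E_0\ne\emptyset$.

Form a background map $\Pi_0$ by choosing a tile of $E_0$ uniformly, repeating it periodically, and shifting uniformly. Independently, take a second uniformly shifted tiling of side $s$. Give each of its tiles, independently, the label $U_i$ with probability $s^n/Q$ for each $i$, and otherwise no label. If $j$ lies in a tile labeled $U_i$ and the corresponding site of $U_i$ belongs to $E$, let $\Pi(j)$ be that site. Otherwise let $\Pi(j)=\Pi_0(j)$.

This map is homogeneous. Each site of $E\setminus E_0$ equals $\Pi(0)$ with probability $1/Q$. By independence, the remaining probability is spread evenly over $E_0$, so $\Pi(0)$ is uniform. The two layers use disjoint sets of sites, and within each layer $\Pi(j)$ determines $j$ modulo $s$. Hence $\Pi$ is one-to-one on cubes of side $s$.

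A block can be torn in two ways. It may meet two tiles of one of the tilings, which has probability at most $2n\ell/s$. Or it may lie in a labeled tile and correspond to a block meeting both $E$ and its complement, which has probability $O(\ell r^{n-1}/Q)$. Both probabilities are $O(x)$. □

**Proof of Theorem 4.** Unbiasedness holds because every $\Pi(u)$ is uniform. Assume $\mathbb ET_0=0$, and put $a_{st}=b^{-1}P\{s,t\in\Pi(\mathcal B)\}$. As $\Pi$ is one-to-one on $\mathcal B$,
$$\hat V=\sum_{s,t\in E}a_{st}T_sT_t-b\bar T^2,\qquad0\le a_{st}\le1/Q,\qquad\sum_{s,t}a_{st}=b.$$
By $(A_1)$, every finite set $D$ satisfies
$$\mathbb E\Big(\sum_{t\in D}T_t\Big)^4\le C|D|^2.\tag{12}$$
In particular $b\bar T^2$ is $O(b/Q)$ in $L^2$.

The quadratic form has mean $\sum_vw(v)R(v)$, where
$$w(v)=\sum_ta_{t,t+v}=b^{-1}\,\mathbb E\,|\{u\in\mathcal B:\Pi(u)+v\in\Pi(\mathcal B)\}|.$$
By homogeneity, $P\{\Pi(u+v)\ne\Pi(u)+v\}\le\|v\|_1\tau_2$. Hence $0\le1-w(v)\le\|v\|_1(1/\ell+\tau_2)$, which gives the first part of (1).

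With $\mathbf a=(a_{st})$ and $\mathbf R=(R(s-t))$, the variance of the form is
$$2\,\mathrm{tr}(\mathbf{aRaR})+\sum a_{st}a_{s't'}\,\mathrm{cum}(T_s,T_t,T_{s'},T_{t'}).$$
The operator norm of $\mathbf R$ is bounded, and $2a_{st}a_{s't'}\le a_{st}^2+a_{s't'}^2$. So both terms are $O(\sum a_{st}^2)=O(b/Q)$, and (1) is proved.

Finally, $\sqrt{\kappa b}(\bar T^\star-\bar T)$ is a normalized sum of $\kappa$ conditionally i.i.d. centered variables. Their variance $\hat V$ tends to $\sigma_\infty^2$ in probability, and by (12) their fourth moment is bounded in probability. The Berry–Esseen theorem and $(A_2)$ give (2). □
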